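# StableCCA: The Optimal Price of Distributional Robustness for Canonical Correlations from Multi-Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two sets of features are recorded in several heterogeneous sources, one would like representations of the two sets that stay correlated under every mixture of the sources. Wang, Liu, Lei, Bach and Guo left this extension of StablePCA to future work. Its difficulty is that each mixture normalizes the features differently. We determine, up to absolute constants, how many canonical pairs this robustness costs. If every mixture of $L$ sources has $kL$ canonical correlations above a level, then one $k$-dimensional representation has all its correlations above that level under every mixture. A polynomial-time algorithm finds such a representation to any prescribed accuracy, with no eigengap assumption. The factor $L$ is optimal in two senses. It is necessary for existence, and exponentially many extra dimensions can be needed to remove it. It is also necessary for computation: for every large fixed $L$, approximating the number of stable pairs within a factor $cL$ is NP-hard under randomized reductions. Finally, we quantify what the Fantope relaxation achieves and show that two sources incur no loss.

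## 1 Introduction

Many studies measure two sets of features on the same units, such as gene expression and protein abundance in single cells. Canonical correlation analysis (CCA; Hotelling, 1936) summarizes their dependence by a few pairs of maximally correlated linear combinations. A batch effect acting on both sets also creates correlation, however, and the leading pairs of one data set may be uncorrelated in the next. This leads to a basic question: how many correlated pairs can be made to survive a change of distribution, and can they be computed?

For a single set of features, Wang et al. (2025) introduced StablePCA, which maximizes the explained variance under the worst mixture of the observed sources. They relax the rank constraint to the Fantope and prove that the relaxation is tight when a least favorable mixture has an eigengap. They conclude by proposing a stable version of CCA, to be solved through a similar relaxation.

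The extension meets an obstacle that is absent from PCA. Orthonormality does not depend on the distribution, so all sources share one Fantope. The corresponding constraint in CCA is whitening, which changes with the mixture. Whitening once, with pooled data, does not solve the problem, because a large covariance in pooled coordinates can be a negligible correlation in a source of high variance.

### 1.1 Our results and contributions

Let $\rho_k^*$ be the largest level at which one $k$-dimensional representation keeps all $k$ of its canonical correlations under every mixture. Let $\bar\rho_k$ be the level available to an oracle that sees the mixture first and then runs CCA. Our main result is
$$\bar\rho_{kL}\le\rho_k^*\le\bar\rho_k, \tag{1}$$
together with an algorithm that approaches the left side and two proofs that the index $kL$ has the right order. The contributions are as follows.

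1. We give a polynomial-time algorithm whose first $j$ pairs attain $\bar\rho_{jL}$ up to a prescribed error, for all $j\le k$ at once (Theorem 1). Its cost depends only logarithmically on the heterogeneity $\kappa$ of the marginal covariances, and its statistical error does not depend on $\kappa$ (Theorem 3).

2. We show that the factor $L$ is necessary. Every mixture may have $\Omega(kL)$ nearly perfect correlations while $\rho_k^*$ is nearly zero. Retaining half of those correlations may require $2^{\Omega(L)}$ dimensions (Theorem 4).

3. We show that efficient algorithms lose the same factor against the true optimum. For every large fixed $L$, and also for every fixed $k$, attaining $\rho^*_{\lceil ckL\rceil}-c$ is NP-hard under randomized reductions (Theorem 5).

4. We determine the reach of convex relaxation. The Fantope achieves a factor of order $\kappa$ when $k\ge\log L$ (Theorem 2), so in that range the price has order $\min\{L,\kappa\}$. Two sources incur no loss (Theorem 6). An eigengap gives tightness for one pair but not for two (Proposition 1).

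### 1.2 Related literature

**Worst-case PCA and CCA.** Worst-case versions of PCA are studied by Samadi et al. (2018), Tantipongpipat et al. (2019), Wang et al. (2025) and Fries et al. (2026). Tantipongpipat et al. prove that two sources are exactly solvable and that $O(\sqrt L)$ extra dimensions reach the oracle's explained variance. Theorem 4 rules out a similar bound for CCA. Zhou et al. (2023) reduce disparities in correlation between groups by Riemannian gradient methods, with convergence to stationary points. We know of no earlier global guarantee for worst-case CCA at general rank.

**Systems of quadratic inequalities.** Semidefinite relaxations of max-min ratios of quadratic forms are standard in beamforming, where rounding to one vector loses a factor growing with $L$ in the ratio (Chang et al., 2008). Theorem 2 uses Gaussian rounding as in So et al. (2008). The principle that quadratic systems are solvable when every combination of the forms has a large positive index is due to Agrachev (1990); see also Agrachev and Lerario (2012). Existence in (1) for $k=1$ can be derived from that topological theory, which supplies no running time. A threshold of order $kL$ also occurs in simultaneous spectral balancing (Eldan et al., 2018).

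**Techniques.** Steps chosen to cancel cross terms appear in Kipnis et al. (1999) and Subag (2021), and deflation with respect to several forms appears in Knill et al. (2000). We combine these devices with a logarithmic potential. The example in Theorem 4(a) was suggested by large minimal multiply spanning configurations (Wotzlaw and Ziegler, 2011). The reduction in Theorem 5 uses a random subspace in the manner of Kashin (1977) and Pisier's (2012, 2014) estimate for sums of tensor squares. Theorem 6 extends Yuan's (1990) lemma through the classical canonical form of a symmetric pencil (Lancaster and Rodman, 2005).

### 1.3 Notations

We write $[L]=\{1,\dots,L\}$ and $\Delta^L$ for the probability simplex. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A symmetric matrix is identified with its form, $Q(z)=z^\top Qz$, and $Q_w=\sum_lw_lQ_l$. The Fantope is $\mathcal F^m=\{M:0\preceq M\preceq I,\ \operatorname{Tr}M=m\}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Operation counts treat arithmetic and eigendecompositions as exact.

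## 2 StableCCA: Definitions and Interpretations

### 2.1 Review of Classical CCA

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be centered, with covariances $A,B\succ0$ and cross-covariance $\Gamma$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $A^{-1/2}\Gamma B^{-1/2}$, with $\rho_j=0$ for $j>\min\{d_x,d_y\}$. For $z=(u,v)\in\mathbb R^d$, where $d=d_x+d_y$, put
$$N(z)=2u^\top\Gamma v,\qquad D(z)=u^\top Au+v^\top Bv .$$
Then $|N(z)|\le D(z)$, and the generalized eigenvalues of $(N,D)$ are the numbers $\pm\rho_j$ together with zeros.

### 2.2 Formulation of StableCCA

Each of $L$ centered sources has its own forms $N_l,D_l$, and the mixture with weights $\omega\in\Delta^L$ has the forms $N_\omega,D_\omega$. Let $\rho_j(\omega)$ be its canonical correlations. A *$k$-dimensional representation* is a pair $U\in\mathbb R^{d_x\times k}$, $V\in\mathbb R^{d_y\times k}$ of rank $k$. We write $\rho_j(U,V;\omega)$ for the canonical correlations of $(U^\top X,V^\top Y)$ under the mixture, and define
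$$\rho_k^*=\max_{U,V}\min_{\omega\in\Delta^L}\rho_k(U,V;\omega),\qquad \bar\rho_k=\min_{\omega\in\Delta^L}\rho_k(\omega). \tag{2}$$
We call the first problem **StableCCA**, and a minimizer in the second a **least favorable mixture**. We set $\rho_k^*=0$ when $k>\min\{d_x,d_y\}$. Interlacing gives $\rho_k^*\le\bar\rho_k$.

Wang et al. do not fix an objective, and the sum of the $k$ correlations is another natural choice. Theorems 1 and 4 control the correlations individually, so they apply to the sum as well.

The **marginal heterogeneity** $\kappa$ is the least number for which some $D_0\succ0$ satisfies $D_0\preceq D_l\preceq\kappa D_0$ for all $l$.

### 2.3 Geometric Interpretation: Common Positive Subspaces

For a level $\lambda\ge0$, let $Q_l^\lambda=N_l-\lambda D_l$. The number of positive eigenvalues of $Q_\omega^\lambda$ is the number of canonical correlations of the mixture that exceed $\lambda$.

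**Lemma 1.** *Let $\lambda\ge0$.*

*(a) If $Q_\omega^\lambda\le0$ on a subspace of codimension less than $j$, then $\rho_j(\omega)\le\lambda$.*

*(b) If $Z=\binom UV\in\mathbb R^{d\times k}$ satisfies $Z^\top Q_l^\lambda Z\succ0$ for all $l$, then $U$ and $V$ have rank $k$, and $\rho_k(U,V;\omega)>\lambda$ for all $\omega$.*

The proof is in Appendix B.1. Thus $\bar\rho_k>\lambda$ says that each mixture has a positive $k$-dimensional subspace of its own, and our task is to find one that all mixtures share.

## 3 Fantope Relaxation and Algorithm for Solving StableCCA

### 3.1 Fantope Relaxation

In coordinates where $D_0=I$, consider
$$\max_{M\in\mathcal F^m}\ \min_{l\in[L]}\ \langle Q_l^\lambda,M\rangle . \tag{3}$$
After adding a common multiple of the identity to the matrices, this is the relaxed StablePCA problem, and the Mirror-Prox algorithm of Wang et al. applies. We round a solution to $Z=M^{1/2}G$, where $G\in\mathbb R^{d\times k}$ is standard Gaussian. Such rounding needs $M$ to be spread over many directions in the metric of each source, and its guarantee deteriorates with $\kappa$.

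### 3.2 Logarithmic Ascent Algorithm with Certificate

Our main algorithm needs no rounding. A first-order method for (3) with $m=1$ accumulates a sum $\sum_th_th_t^\top$. We accumulate the vector $z=\sum_th_t$ instead. The two differ through the cross terms $z^\top Q_l^\lambda h$. Imposing $L-1$ linear constraints on $h$ makes these terms equal across sources, and a choice of sign makes them nonnegative.

> **Subroutine Ascent$(\mathcal S,\lambda)$.** Write $Q_l=Q_l^\lambda$ and start from $z=0$. While $\min_lQ_l(z)<1$:
> 1. Set $w_l=1/(1+Q_l(z))$ and $\mathcal S_z=\{h\in\mathcal S: z^\top Q_1h=\dots=z^\top Q_Lh\}$.
> 2. If $N_w\le(\lambda+\epsilon)D_w$ on $\mathcal S_z$, **fail** and return the mixture $w/\|w\|_1$.
> 3. Otherwise take a maximizer $h$ of $N_w/D_w$ on $\mathcal S_z$, scaled so that $D_w(h)=\epsilon/8$ and $z^\top Q_1h\ge0$. Set $z\leftarrow z+h$.
>
> Return $z$.

> **Algorithm 1.** Input: $(N_l,D_l)_{l\le L}$, a dimension $k\le\min\{d_x,d_y\}$, and $\epsilon\in(0,1]$. Start from $j=1$, $\lambda=1$ and any mixture $\widehat\omega$. While $j\le k$ and $\lambda\ge0$:
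> 1. Run Ascent on $\mathcal S=\{z:z_i^\top Q_l^\lambda z=0\text{ for all }i<j,\ l\in[L]\}$.
> 2. On success, store the result as $z_j$, set $\widehat\omega_j=\widehat\omega$, and increase $j$ by one.
> 3. On failure, replace $\widehat\omega$ by the returned mixture and set $\lambda\leftarrow\lambda-\epsilon$.
>
> Choose any remaining $z_j$ arbitrarily, keeping both blocks of full rank, and give them $\widehat\omega_j=\widehat\omega$. Return $\binom{\widehat U_j}{\widehat V_j}=[z_1,\dots,z_j]$ and $\widehat\omega_j$ for $j\le k$.

Each iteration solves one generalized eigenvalue problem. The mixture $\widehat\omega_j$ is a certificate: ordinary CCA on it bounds $\bar\rho_{jL}$ and $\rho^*_{jL}$ from above.

## 4 Convergence Analysis

We first treat the optimization error and then the statistical error. The proofs are in Appendices A.1–A.3.

**Theorem 1 (Guarantee for arbitrary sources).** *Algorithm 1 stops after*
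$$O\big((k+\epsilon^{-1})\,L\,\epsilon^{-2}\log(2\kappa L/\epsilon)\big)$$
*iterations. For every $j\le k$,*
$$\min_{\omega\in\Delta^L}\rho_j(\widehat U_j,\widehat V_j;\omega)\ \ge\ \rho_{jL}(\widehat\omega_j)-2\epsilon\ \ge\ \bar\rho_{jL}-2\epsilon\ \ge\ \rho_{jL}^*-2\epsilon .$$
*In particular, (1) holds for all $k$ and $L$.*

The representations are nested, as in classical CCA. By interlacing, the total correlation of $(\widehat U_k,\widehat V_k)$ is at least $\sum_{j\le k}\bar\rho_{jL}-2k\epsilon$ under every mixture.

When there are many sources with similar marginals, the Fantope gives a better index.

**Theorem 2 (Guarantee for the Fantope relaxation).** *Let $\epsilon\in(0,1]$, $t\ge0$, and $C\kappa(k+t)/\epsilon^2\le m\le\min\{d_x,d_y\}$. The value of (3) is nonnegative for $0\le\lambda\le\bar\rho_m$. If $\lambda\in[\epsilon,1]$ and $M\in\mathcal F^m$ has objective at least $-\epsilon m/2$, then with probability at least $1-2Le^{-t}$, the matrix $\binom UV=M^{1/2}G$ satisfies $\min_\omega\rho_k(U,V;\omega)\ge\lambda-\epsilon$.*

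Both guarantees transfer to finite samples under a standard assumption.

**Condition 1 (Sub-Gaussian features).** *Each source supplies at least $n$ independent observations, and within each source $\|u^\top X+v^\top Y\|_{\psi_2}\le\sigma\|u^\top X+v^\top Y\|_{L^2}$ for all $u,v$.*

**Theorem 3 (Finite-sample guarantee).** *Under Condition 1, let $t\ge0$ and $n\ge C_\sigma(d+t)$. With probability at least $1-2Le^{-t}$, Algorithm 1 applied to the sample second moments satisfies, for all $j\le k$,*
$$\min_{\omega}\rho_j(\widehat U_j,\widehat V_j;\omega)\ \ge\ \bar\rho_{jL}-2\epsilon-C_\sigma\sqrt{(d+t)/n}.$$
*Both sides refer to the population, and $C_\sigma$ depends only on $\sigma$.*

## 5 Optimality of the Guarantees

Theorem 1 says nothing when some mixture has fewer than $kL$ correlated directions. The next two theorems show that no general guarantee avoids a requirement of this order. The first is unconditional and is proved in Appendix A.4.

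**Theorem 4 (Necessity of the factor $L$).** *Let $\epsilon\in(0,1)$.*

*(a) For all integers $L\ge4$ and $b,t\ge1$, there are $L$ Gaussian sources with $\kappa\le2t\epsilon^{-8}L$ and $\bar\rho_{b\lfloor L/4\rfloor}\ge1-\epsilon$ such that every $K$-dimensional representation has, under some mixture, fewer than*
$$tb+2K4^{-t}$$
*canonical correlations above $\epsilon$.*

*(b) Let $J=\lceil3\epsilon^{-2}\rceil$ and $L\ge J$. There are $L$ Gaussian sources with $\kappa\le3JL$, $\bar\rho_{\lfloor L/J\rfloor}\ge1-\epsilon$ and $\rho_1^*\le\epsilon$.*

For $k\ge2$, the choice $t=1$, $b=\lfloor k/2\rfloor$, $K=k$ in (a) gives
$$\bar\rho_{\lfloor k/2\rfloor\lfloor L/4\rfloor}\ge1-\epsilon\qquad\text{and}\qquad\rho_k^*\le\epsilon .$$
Part (b) covers $k=1$.

Extra dimensions help very little. Take $b=1$, $m=\lfloor L/4\rfloor$ and $t=\lfloor m/4\rfloor$. Every mixture has $m$ nearly perfect correlations, but keeping $m/2$ of them above $\epsilon$ requires $K>4^tm/8=2^{\Omega(L)}$. The mixtures are responsible for this: $mL$ dimensions always suffice for the individual sources.

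To summarize, fix $\epsilon<1/3$. Let $m^*$ be the least $m$ such that $\rho_k^*\ge\bar\rho_m-\epsilon$ whenever there are $L$ sources with heterogeneity at most $\kappa$. Then
$$c_\epsilon\,k\min\{L,\kappa\}\ \le\ m^*\ \le\ \min\{kL,\ C_\epsilon\,\kappa(k+\log L)\}. \tag{4}$$
The upper bound comes from Theorems 1 and 2. For the lower bound, apply Theorem 4 with a small multiple of $\min\{L,\kappa\}$ sources and duplicate some of them; if that minimum is bounded, use $m^*\ge k$. The two sides have the same order whenever $\kappa\ge L$ or $k\ge\log L$.

One could still hope for an algorithm that competes with $\rho^*$ more closely than with the oracle. The next theorem, proved in Appendix A.5, excludes this.

**Theorem 5 (Hardness of approximation).** *There are absolute constants $c>0$ and $L_0$ with the following property. Fix any $L\ge L_0$ and let $k$ be part of the input, or fix any $k\ge1$ and let $L$ be part of the input. In either case it is NP-hard, under randomized reductions, to distinguish*
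$$\rho^*_{\lceil ckL\rceil}\ge2^{-1/2}\qquad\text{from}\qquad\rho_k^*\le2^{-1/2}-2c,$$
*even when $\kappa=O(L)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always returns a $k$-dimensional representation with $\min_\omega\rho_k(U,V;\omega)\ge\rho^*_{\lceil ckL\rceil}-c$.*

By Theorems 1 and 5, the best polynomial-time approximation factor for the number of stable pairs, allowing a small loss in the level, is $\Theta(L)$.

## 6 Tightness of the Oracle Bound

We now identify cases in which $\rho_k^*=\bar\rho_k$. The proofs, which are constructive, are in Appendices A.6 and A.7.

**Theorem 6 (Two sources).** *If $L=2$, then $\rho_k^*=\bar\rho_k$ for every $k$.*

For more sources, the natural condition is the counterpart of the one used by Wang et al.

**Condition 2 (Eigengap).** *Some least favorable mixture $\omega^*$ satisfies $\rho_k(\omega^*)>\rho_{k+1}(\omega^*)$.*

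**Proposition 1 (What the eigengap gives).**

*(a) Let $k=1$ and assume Condition 2. Then $\rho_1^*=\bar\rho_1$, and (3) with $m=1$ and $\lambda=\bar\rho_1$ has a unique solution $zz^\top$, where $z$ solves StableCCA.*

*(b) Assume Condition 2, and suppose that the first $k$ canonical pairs of $\omega^*$ have the same joint covariance matrix in every source. Then they solve StableCCA and $\rho_k^*=\bar\rho_k$. They are recovered from the unique solution of*
$$\max_M\min_l\langle N_l,M\rangle\quad\text{subject to}\quad D_l^{1/2}MD_l^{1/2}\in\mathcal F^k\ \text{ for all }l. \tag{5}$$

*(c) For $k=2$ and $L=d_x=d_y=3$, Condition 2 can hold while $\rho_2^*<\bar\rho_2$.*

## 7 Conclusions and Discussions

Robustness to mixtures of $L$ sources costs a factor of order $L$ in the number of canonical pairs, both for existence and for efficient computation. The Fantope relaxation is optimal in order when $\kappa\le L$ and $k\ge\log L$, and logarithmic ascent is optimal in order when $\kappa\ge L$.

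We have not determined the best constant in the index, or the order of $m^*$ when $k\ll\log L$ and $\kappa\ll L$. The correlation gap in Theorem 5 is a small constant, and it would be interesting to widen it to the gap in Theorem 4. The paper contains no numerical study, and the practical behavior of Algorithm 1 remains to be examined.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

Consider one call of Ascent. Since $0\le\lambda\le1$, we have $-2D_l\preceq Q_l\preceq D_l$.

**Step 1: the potential increases.** Let $\Phi(z)=\sum_l\log(1+Q_l(z))$. Suppose that all $1+Q_l(z)$ are positive, as they are at $z=0$, and that a step $h$ is taken. Put $y_l=w_lQ_l(h)$. The cross terms are nonnegative, so
$$1+Q_l(z+h)\ge(1+Q_l(z))(1+y_l).$$
By the choice of $h$,
$$\sum_ly_l=Q_w(h)\ge\epsilon D_w(h)=\frac{\epsilon^2}8,\qquad\sum_l|y_l|\le2D_w(h)=\frac\epsilon4 .$$
Hence positivity is preserved. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
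$$\Phi(z+h)-\Phi(z)\ge\frac{\epsilon^2}8-\frac{\epsilon^2}{16}=\frac{\epsilon^2}{16}.$$

**Step 2: the potential grows slowly.** Whenever a step is taken, some source $l_0$ has $Q_{l_0}(z)<1$ and hence $w_{l_0}>1/2$. Thus $D_{l_0}(h)\le\epsilon/4$, and $D_l(h)\le\kappa$ for every $l$. After $T$ steps, the triangle inequality gives $Q_l(z)\le D_l(z)\le\kappa T^2$. Therefore
$$T\epsilon^2/16\le L\log(1+\kappa T^2),$$
which forces $T=O(L\epsilon^{-2}\log(2\kappa L/\epsilon))$. Algorithm 1 makes at most $k$ successful calls and $1+1/\epsilon$ failed calls. This proves the iteration bound.

**Step 3: failures give certificates.** At stage $j$, the space $\mathcal S_z$ has codimension at most $(j-1)L+(L-1)<jL$. By Lemma 1(a), a failure returns a mixture with $\rho_{jL}\le\lambda+\epsilon$, after which $\lambda$ drops by $\epsilon$. Consequently the inequality
$$\rho_{jL}(\widehat\omega)\le\lambda+2\epsilon \tag{6}$$
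holds throughout. It is true initially, it is restored at every failure, and increasing $j$ preserves it.

**Step 4: successes give a common positive subspace.** We claim that $Z=[z_1,\dots,z_{j-1}]$ always satisfies $Z^\top Q_l^\lambda Z\succeq I$ for all $l$. Lowering $\lambda$ increases $Q_l^\lambda$ and preserves the claim. A new vector $z_j$ is $Q_l^\lambda$-orthogonal to the earlier ones and has $Q_l^\lambda(z_j)\ge1$, so appending it preserves the claim too.

When $z_j$ is stored, Lemma 1(b) and (6) give
$$\min_\omega\rho_j(\widehat U_j,\widehat V_j;\omega)\ge\lambda\ge\rho_{jL}(\widehat\omega_j)-2\epsilon .$$
For the columns chosen after $\lambda$ becomes negative, the right side is negative by (6), and the bound is trivial. The remaining inequalities follow from (2) and interlacing. Letting $\epsilon\to0$ gives (1). $\square$

### A.2 Proof of Theorem 2

If $\lambda\le\bar\rho_m$, every $Q_\omega^\lambda$ has $m$ nonnegative eigenvalues. Hence $\max_{M\in\mathcal F^m}\langle Q_\omega^\lambda,M\rangle\ge0$ for all $\omega$, and the minimax theorem gives the first claim.

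For the second, fix $l$. Put $\tau=\langle D_l,M\rangle\ge m$ and $E=M^{1/2}Q_l^{\lambda-\epsilon}M^{1/2}$. Then
$$\operatorname{Tr}E\ge\epsilon\tau-\epsilon m/2\ge\epsilon\tau/2 .$$
Since $\pm E\preceq2M^{1/2}D_lM^{1/2}$, we have $\|E\|\le2\kappa$ and $\|E\|_*\le2\tau$, and so $\|E\|_F^2\le4\kappa\tau$. Apply the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) on a $1/4$-net of the unit sphere of $\mathbb R^k$. With probability at least $1-2e^{-t}$,
$$\|G^\top EG-(\operatorname{Tr}E)I\|\le C'\big(\sqrt{\kappa\tau(k+t)}+\kappa(k+t)\big)<\epsilon\tau/2,$$
where the last step uses $\tau\ge m\ge C\kappa(k+t)/\epsilon^2$. Thus $G^\top EG\succ0$. A union bound and Lemma 1(b) finish the proof. $\square$

### A.3 Proof of Theorem 3

Let $\Sigma_l$ be the covariance of $(X,Y)$ in source $l$. Whiten it on its range and apply the covariance bound for isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1). With the stated probability, $|\widehat\Sigma_l(z)-\Sigma_l(z)|\le\gamma\Sigma_l(z)$ for all $l$ and $z$, where $\gamma=C'_\sigma\sqrt{(d+t)/n}\le1/2$.

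The forms $D_l$ and $N_l$ are the half-sum and half-difference of $\Sigma_l(u,v)$ and $\Sigma_l(u,-v)$. Their sampling errors are therefore at most $\gamma D_l$, and the same holds for mixtures. Each quotient $N_\omega(z)/D_\omega(z)$ changes by at most $2\gamma/(1-\gamma)\le4\gamma$. By the Courant–Fischer theorem, so do all $\rho_j(\omega)$ and $\rho_j(U,V;\omega)$. Applying this to both sides of Theorem 1 proves the claim. $\square$

### A.4 Proof of Theorem 4

All our lower bounds use *signal-plus-noise* sources. In source $l$, let $Y\sim\mathcal N(0,P_l)$ and $X=Y+\xi$, where $\xi\sim\mathcal N(0,R_l)$ is independent of $Y$, $P_l\succ0$ and $R_l\succeq0$. The following lemma is proved in Appendix B.1.

**Lemma 2.** *For these sources, $\rho_j(U,V;\omega)^2$ is at most the $j$-th largest generalized eigenvalue of $(P_\omega,P_\omega+R_\omega)$ restricted to $\operatorname{col}(U)$. Equality holds for $V=U$.*

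Put $s=\epsilon^{-2}$. By Lemma 2, $P_\omega\ge sR_\omega$ on a subspace gives correlations at least $1-\epsilon$ there, and $P_\omega\le R_\omega/s$ gives correlations at most $\epsilon$.

**Step 1: the construction for (a).** Let $r=\lfloor L/4\rfloor$, $\Theta=2ts$ and $\Lambda=\Theta Ls^2$. The feature space is the orthogonal sum of spaces $E_i$ of dimension $b$, for $i\in[L]$, and spaces $F_S$ of dimension $rb$, for $S\subseteq[L]$ with $|S|=r$. On each of them, $P_l$ and $R_l$ are the following multiples of the identity.

| | $E_i$, $i=l$ | $E_i$, $i\ne l$ | $F_S$, $l\in S$ | $F_S$, $l\notin S$ |
|---|---|---|---|---|
| $P_l$ | $\Lambda$ | $1/s$ | $1$ | $1$ |
| $R_l$ | $1$ | $1$ | $0$ | $\Theta$ |

The variance of each coordinate varies across sources by a factor at most $s\Lambda$. Hence $\kappa\le s\Lambda=2t\epsilon^{-8}L$.

**Step 2: every mixture has $rb$ strong correlations.** Let $S$ index the $r$ largest weights of $\omega$. If all of them are at least $s/\Lambda$, then $P_\omega\ge sR_\omega$ on $\bigoplus_{i\in S}E_i$. Otherwise every weight outside $S$ is below $s/\Lambda$. On $F_S$ we then have $P_\omega=1$ and $R_\omega\le\Theta Ls/\Lambda=1/s$. Both spaces have dimension $rb$.

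**Step 3: every representation has a bad mixture.** Write $u=u_E+u_F$, and let $\Pi$ be the orthogonal projection onto $\{u_F:u\in\operatorname{col}(U)\}$. Its rank is at most $K$. Draw $t$ sources independently and uniformly. Let $\omega$ be their empirical distribution and $T$ its support, and let $\Pi_T$ project onto $\bigoplus_{S\supseteq T}F_S$.

Each $S$ contains $T$ with probability at most $4^{-t}$, so some outcome has $\operatorname{Tr}(\Pi\Pi_T\Pi)\le K4^{-t}$. For this outcome, $\Pi\Pi_T\Pi$ has fewer than $2K4^{-t}$ eigenvalues above $1/2$.

Consider the vectors $u\in\operatorname{col}(U)$ that vanish on $E_i$ for all $i\in T$ and whose part $u_F$ is orthogonal to those eigenvectors. They form a subspace of codimension less than $tb+2K4^{-t}$. On it, $\|\Pi_Tu_F\|^2\le\|u_F\|^2/2$ and $P_\omega(u)=\|u_E\|^2/s+\|u_F\|^2$. Therefore
$$R_\omega(u)\ge\|u_E\|^2+\frac\Theta t\|(I-\Pi_T)u_F\|^2\ge\|u_E\|^2+s\|u_F\|^2=sP_\omega(u).$$
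Lemma 2 and the Courant–Fischer theorem prove (a).

**Step 4: proof of (b).** Let $m=\lfloor L/J\rfloor$, and write $u=(u_1,\dots,u_m)$ with $u_a\in\mathbb R^2$. Let $e_i\in\mathbb R^2$ be the unit vector at angle $\pi i/J$. For $(a,i)\in[m]\times[J]$ define
$$P_{a,i}(u)=2s\Big(\langle e_i,u_a\rangle^2+\frac{\|u\|^2}{mJ^2}\Big),\qquad R_{a,i}(u)=\|u_a\|^2,$$
and duplicate sources to reach $L$. All marginal covariances have spectrum in $[2s/(mJ^2),6s]$, so $\kappa\le3JL$.

Every mixture is block diagonal. On plane $a$, the noise equals $\bar\omega_aI$, where $\bar\omega_a=\sum_i\omega_{a,i}$, and the signal has trace at least $2s\bar\omega_a$. Each plane thus contains a direction with $P_\omega\ge sR_\omega$, and $\bar\rho_m\ge1-\epsilon$.

Given $u\ne0$, choose $a$ with $\|u_a\|^2\ge\|u\|^2/m$, and then $i$ with $|\langle e_i,u_a\rangle|\le\frac{\pi}{2J}\|u_a\|$. Then
$$\frac{P_{a,i}(u)}{R_{a,i}(u)}\le\frac{2s(\pi^2/4+1)}{J^2}\le\frac1s,$$
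so $\rho_1^*\le\epsilon$. $\square$

### A.5 Proof of Theorem 5

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta$ and $0<\alpha'<\alpha<1$ such that, for graphs with $\nu$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish independence number at least $\alpha\nu$ from independence number at most $\alpha'\nu$. We may assume that $\nu$ is large. Put $\beta=(\alpha-\alpha')/5$.

The reduction has two parts. A constant number of sources per matching force a stable subspace to be nearly supported on an independent set, up to pieces of low rank. One further source forces it to lie near a random kernel. These requirements conflict when all independent sets are small.

**Step 1: parameters and two lemmas.** Let $1\le\mu\le\nu$ and $b\ge1$ be integers with $\mu\le e^b$, and set
$$k=\mu b,\qquad p=\nu b,\qquad g=\nu/\mu=p/k .$$
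Each vertex receives $b$ coordinates of $\mathbb R^p$. For a set $T$ of vertices, the subscript $T$ selects the corresponding rows.

Color the edges greedily with $2\Delta$ colors, and split each color class into as few matchings of at most $\mu$ edges as possible. This gives at most $3\Delta g$ matchings. Let $\mathcal V_a$ be the vertex set of matching $a$. Each vertex lies in at most $\Delta$ of these sets.

Let $G$ be the random symmetric $2k\times2k$ matrix with $\mu$ diagonal blocks $\left(\begin{smallmatrix}0&\Xi_e\\\Xi_e^\top&0\end{smallmatrix}\right)$, where the $b\times b$ matrices $\Xi_e$ have independent $\mathcal N(0,1/b)$ entries. Let $G_1,\dots,G_J$ be independent copies of $G$.

**Lemma 3 (Testing a matching).** *There is an absolute constant $C_0$ such that the following holds with probability at least $0.98$. We have $\max_i\|G_i\|\le C_0J$, and every $W\in\mathbb R^{2k\times k}$, with row blocks $W_{e,1},W_{e,2}\in\mathbb R^{b\times k}$, satisfies*
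$$\sum_{e=1}^\mu\min\{\|W_{e,1}\|_F^2,\|W_{e,2}\|_F^2\}\le k\Big(\max_i\|W^\top G_iW\|^2+\frac{C_0\|W\|^4}{\sqrt J}\Big)^{1/2}.$$

Call $U\in\mathbb R^{p\times k}$ *compressible* if there are disjoint sets $T_a\subseteq\mathcal V_a$ with
$$\sum_a|T_a|\ge(1-\alpha')\nu\qquad\text{and}\qquad\sum_a\operatorname{rank}(U_{T_a})\le\beta p .$$
Let $h=\lceil(\alpha'+4\beta)p\rceil$, and let $H\in\mathbb R^{h\times p}$ have independent $\mathcal N(0,1/h)$ entries.

**Lemma 4 (A random kernel is incompressible).** *There is $\eta>0$, depending only on $\alpha,\alpha',\Delta$, such that the following holds with probability at least $0.98$. Every $U\in\mathbb R^{p\times k}$ with orthonormal columns that is within Frobenius distance $\eta\sqrt k$ of a compressible matrix satisfies $\|HU\|_F>\eta\sqrt k$.*

The lemmas are proved in Appendices B.2 and B.3. We work on the event that both conclusions hold.

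**Step 2: the sources.** We use signal-plus-noise sources on $\mathbb R^p$. The first has
$$P(u)=\|u\|^2,\qquad R(u)=\|u\|^2+\|Hu\|^2 .$$
For each matching $a$, each $i\in[J]$ and each sign, there is a source with
$$R(u)=\|u\|^2+g\|u_{\mathcal V_a}\|^2,\qquad P(u)=R(u)\pm\frac{g}{2C_0J}\,u_{\mathcal V_a}^\top G_iu_{\mathcal V_a}.$$
Here the blocks of $G_i$ correspond to the edges of the matching, and $u_{\mathcal V_a}$ is padded with zeros if there are fewer than $\mu$ edges. In these sources $R/2\preceq P\preceq3R/2$. There are at most $7\Delta Jg$ sources in all. Since $\|H\|=O(1)$ on the event used in Appendix B.3, we have $\kappa=O(g)$.

**Step 3: completeness.** Suppose there is an independent set of size at least $\alpha\nu$. The vectors supported on it and lying in $\ker H$ form a space of dimension at least $\alpha p-h\ge\beta p/2$. On this space $P=R$ in every source. By Lemma 2,
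$$\rho_m^*\ge2^{-1/2}\qquad\text{for all }m\le\lceil\beta gk/2\rceil. \tag{7}$$

**Step 4: soundness.** Suppose the independence number is at most $\alpha'\nu$. Put $\Lambda=\Delta/\beta$. Choose the constant $J$ large, and then the constant $\theta>0$ small, so that
$$\frac{\theta}{1-\theta}\le\eta^2,\qquad\Big(\big(2C_0J\theta(1+\Lambda)\big)^2+\frac{C_0\Lambda^2}{\sqrt J}\Big)^{1/2}\le\frac{\eta^2}{3\Delta}. \tag{8}$$
Assume, for a contradiction, that $U\in\mathbb R^{p\times k}$ has orthonormal columns and that $P\ge(1-\theta)R$ on $\operatorname{col}(U)$ in every source. The first source gives $\|HU\|_F\le\eta\sqrt k$.

Let $\Pi_a$ project $\mathbb R^k$ onto the right singular vectors of $\sqrt g\,U_{\mathcal V_a}$ whose squared singular values exceed $\Lambda$. Since $\sum_ag\|U_{\mathcal V_a}\|_F^2\le\Delta gk=\Delta p$, we have $\sum_a\operatorname{rank}\Pi_a\le\beta p$.

Fix $a$ and let $W=\sqrt g\,U_{\mathcal V_a}(I-\Pi_a)$, so that $\|W\|^2\le\Lambda$. For a unit vector $x\in\ker\Pi_a$, the sources of matching $a$ have $R(Ux)\le1+\Lambda$. Using both signs, we obtain
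$$\|W^\top G_iW\|\le2C_0J\theta(1+\Lambda)\qquad\text{for all }i .$$
From each edge of the matching, select the endpoint whose block of $W$ has the smaller Frobenius norm, and call the selected set $T_a$. By Lemma 3 and (8),
$$\|U_{T_a}(I-\Pi_a)\|_F^2\le\frac{\eta^2k}{3\Delta g}. \tag{9}$$

The union of the $T_a$ is a vertex cover, so it has at least $(1-\alpha')\nu$ elements. Remove repetitions to make the sets disjoint, which preserves (9). Replacing each $U_{T_a}$ by $U_{T_a}\Pi_a$ produces a compressible matrix. Summing (9) over the matchings shows that it is within $\eta\sqrt k$ of $U$. This contradicts Lemma 4.

By Lemma 2, every $k$-dimensional representation therefore has, in some individual source, a $k$-th correlation of at most $\sqrt{(1-\theta)/(2-\theta)}$. This is below $2^{-1/2}$ by an absolute constant.

**Step 5: the two regimes.** For fixed $k$, take $\mu=1$ and $b=k$, and duplicate sources to reach $L=7\Delta Jg$. For fixed $L\ge7\Delta J$, take $\mu=\lceil7\Delta J\nu/L\rceil$ and $b=\nu$. Then $L/(14\Delta J)\le g\le L/(7\Delta J)$ once $\nu\ge L$, and we duplicate sources to reach exactly $L$. In both regimes $\kappa=O(L)$, and (7) covers $m=\lceil ckL\rceil$ for a small absolute $c$. We take $L_0\ge\max\{7\Delta J,1/c\}$.

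Rounding the Gaussian entries to $O(\log p)$ bits leaves Step 3 unchanged. It changes each ratio $P/R$ by a factor $1+o(1)$, because $P,R\succeq I/2$. The reduction thus runs in polynomial time and is correct with probability at least $0.9$. Finally, an algorithm with the guarantee in the theorem would distinguish the two cases, since we can evaluate its output on each of the $L$ sources. $\square$

### A.6 Proof of Theorem 6

Let $0\le\lambda<\bar\rho_k$. By Lemma 1(b), it suffices to find a $k$-dimensional subspace on which $Q_1^\lambda$ and $Q_2^\lambda$ are both positive definite.

**Step 1: perturbation.** Put $Q_1=Q_1^\lambda-\tau I$ and $Q_2=Q_2^\lambda-\tau\operatorname{Diag}(1,\dots,d)$. By compactness, for small $\tau>0$ every $(1-t)Q_1+tQ_2$ with $t\in[0,1]$ still has $k$ positive eigenvalues.

We also require that $Q_1,Q_2$ be invertible and that $Q_1^{-1}Q_2$ have distinct eigenvalues. This amounts to the nonvanishing of a polynomial in $\tau$. It holds for large $\tau$, and hence for all but finitely many $\tau$. Fix a small admissible $\tau$. A subspace positive for $Q_1,Q_2$ is positive for the original forms.

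**Step 2: decomposition.** Eigenvectors of $Q_1^{-1}Q_2$ for distinct eigenvalues are orthogonal for both bilinear forms. Thus $\mathbb R^d$ splits, orthogonally for both, into lines for real eigenvalues and planes for conjugate pairs.

On a plane with complex eigenvector $x$ and eigenvalue $\zeta\notin\mathbb R$, put $\gamma=x^\top Q_1x\ne0$. For $z=yx+\overline{yx}$ with $y\in\mathbb C$,
$$(Q_1(z),Q_2(z))=2\big(\operatorname{Re}(y^2\gamma),\operatorname{Re}(y^2\gamma\zeta)\big),$$
which takes every value in $\mathbb R^2$. The plane therefore contributes exactly one positive eigenvalue to each mixture, and it contains a vector positive for both forms. The same is true of a line on which both forms are positive. Let $k_0$ count these planes and lines. We are done unless $r=k-k_0>0$.

**Step 3: pairing the remaining lines.** A line with signs $(+,-)$ is positive exactly for $t<\alpha_i$, and a line with signs $(-,+)$ exactly for $t>\beta_j$, for thresholds in $(0,1)$. Order them as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. For all $t\in[0,1]$,
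$$\#\{i:\alpha_i>t\}+\#\{j:\beta_j<t\}\ge r .$$
Taking $t=0$ and $t=1$ shows that each list has at least $r$ entries. Taking $t=\alpha_i$ gives $\beta_{r+1-i}<\alpha_i$ for $i\le r$. Pair these two lines.

Let $x,x'$ span a paired couple, with values $(a,-b)$ and $(-a',b')$ under the two forms. The inequality between their thresholds says that $b/b'<a/a'$. For $y^2$ strictly between these ratios, $x+yx'$ is positive for both forms. The $k_0+r$ vectors obtained are orthogonal for both forms and span the required subspace. $\square$

### A.7 Proof of Proposition 1

**Case (a).** Let $\lambda=\bar\rho_1$, which is positive by Condition 2. As in Appendix A.2, every solution $M$ of (3) has $\langle Q_l^\lambda,M\rangle\ge0$ for all $l$. The matrix $Q_{\omega^*}^\lambda$ is negative semidefinite with a one-dimensional kernel, so $M=zz^\top$ for a unit vector $z$ in that kernel. Then $Q_l^{\lambda'}(z)>0$ for all $l$ and all $\lambda'<\lambda$, and Lemma 1(b) applies.

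**Case (b).** The given pairs have $k$-th correlation $\rho_k(\omega^*)=\bar\rho_k$ under every mixture, so they are optimal. Stack them into $Z$ with $Z^\top D_{\omega^*}Z=I$. By assumption, $ZZ^\top$ is feasible in (5) and has value $\sum_{j\le k}\rho_j(\omega^*)$.

Every feasible $M$ satisfies $M^{1/2}D_lM^{1/2}\in\mathcal F^k$ for all $l$. Averaging gives the same for $D_{\omega^*}$, and hence $D_{\omega^*}^{1/2}MD_{\omega^*}^{1/2}\in\mathcal F^k$. Ky Fan's maximum principle yields $\langle N_{\omega^*},M\rangle\le\sum_{j\le k}\rho_j(\omega^*)$. By the eigengap, equality holds only for $M=ZZ^\top$.

**Case (c).** Use signal-plus-noise sources on $\mathbb R^2\oplus\mathbb R$ with
$$R_l=I,\qquad P_l=(e_le_l^\top\oplus0.4)+0.01I,$$
where $e_l$ is the unit vector at angle $\pi l/3$. Every $P_\omega$ has an eigenvalue at least $0.51$ on the plane and the eigenvalue $0.41$ on the line. A single source has eigenvalues $1.01$, $0.41$ and $0.01$, so it is least favorable and has an eigengap.

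Every two-dimensional subspace meets the plane in a unit vector $u$, and some source has $P_l(u)\le\sin^2(\pi/6)+0.01=0.26<0.41$. By Lemma 2, $\rho_2^*<\bar\rho_2$. $\square$

## Appendix B. Proofs of Technical Lemmas

### B.1 Proofs of Lemmas 1 and 2

Part (a) of Lemma 1 is the Courant–Fischer theorem for $(N_\omega,D_\omega)$. For (b), if $Ux=0$ or $Vx=0$ with $x\ne0$, then $N_l(Zx)=0$, contradicting positivity. So both matrices have rank $k$. On $\operatorname{col}(U)\oplus\operatorname{col}(V)$, the generalized eigenvalues of $(N_\omega,D_\omega)$ are $\pm\rho_j(U,V;\omega)$. This space contains the $k$-dimensional subspace $\operatorname{col}(Z)$, on which $N_\omega/D_\omega>\lambda$. The Courant–Fischer theorem gives the claim.

In Lemma 2, the mixture has $A=P_\omega+R_\omega$ and $B=\Gamma=P_\omega$. The squared canonical correlations between $U^\top X$ and the whole of $Y$ are the generalized eigenvalues of $U^\top\Gamma B^{-1}\Gamma^\top U=U^\top P_\omega U$ relative to $U^\top AU$. Passing from $Y$ to $V^\top Y$ cannot increase them. For $V=U$, the same computation gives the same two matrices. $\square$

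### B.2 Proof of Lemma 3

**Step 1: an estimate for tensor squares.** We follow Pisier's moment argument. Gaussian concentration gives $\mathbb P(\|G\|>2+x/\sqrt b)\le\mu e^{-x^2/2}$. Let $r=\lceil\log(2k)\rceil$. Since $\log\mu\le b$, we have $r\le Cb$, and therefore $(\mathbb E\|G\|^{2r})^{1/(2r)}\le C$. Because $(2k)^{1/r}\le e$, the number $\mathfrak m=\mathbb E\operatorname{Tr}G^{2r}$ satisfies $\mathfrak m^{1/r}\le C$.

Let $G_i'$ be further independent copies of $G$. For a word $w\in[J]^{2r}$, put $\mathfrak m_w=\mathbb E\operatorname{Tr}(G_{w_1}\cdots G_{w_{2r}})$. Wick's formula gives $\mathfrak m_w\ge0$, and Hölder's inequality gives $\mathfrak m_w\le\mathfrak m$. Also $\sum_w\mathfrak m_w=J^r\mathfrak m$, because $\sum_iG_i$ has the law of $\sqrt J\,G$. Hence
$$\mathbb E\operatorname{Tr}\Big(\sum_iG_i\otimes G_i'\Big)^{2r}=\sum_w\mathfrak m_w^2\le J^r\mathfrak m^2,$$
and $\mathbb E\|\sum_iG_i\otimes G_i'\|\le C\sqrt J$.

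By Jensen's inequality, followed by the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$,
$$\mathbb E\Big\|\sum_i\big(G_i\otimes G_i-\mathbb E[G\otimes G]\big)\Big\|\le\mathbb E\Big\|\sum_i(G_i\otimes G_i-G_i'\otimes G_i')\Big\|=\mathbb E\Big\|\sum_i(G_i\otimes G_i'+G_i'\otimes G_i)\Big\|\le2C\sqrt J .$$
Markov's inequality now shows that, with probability at least $0.98$,
$$\max_i\|G_i\|\le C_0J,\qquad\Big\|\frac1J\sum_iG_i\otimes G_i-\mathbb E[G\otimes G]\Big\|\le\frac{C_0}{\sqrt J}. \tag{10}$$

**Step 2: application to $W$.** With $x=\operatorname{vec}(WW^\top)$, we have $\|W^\top GW\|_F^2=x^\top(G\otimes G)x$ and $\|x\|^2\le k\|W\|^4$. On the event (10), simultaneously for all $W$,
$$\mathbb E_G\|W^\top GW\|_F^2\le k\Big(\max_i\|W^\top G_iW\|^2+\frac{C_0\|W\|^4}{\sqrt J}\Big).$$
Let $\delta_e$ be the $e$-th minimum in the lemma. A direct Gaussian computation and the Cauchy–Schwarz inequality give
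$$\mathbb E_G\|W^\top GW\|_F^2=\frac2b\sum_e\big(\|W_{e,1}\|_F^2\|W_{e,2}\|_F^2+\|W_{e,2}W_{e,1}^\top\|_F^2\big)\ge\frac2b\sum_e\delta_e^2\ge\frac2k\Big(\sum_e\delta_e\Big)^2 .$$
Combining the last two displays proves the lemma. $\square$

### B.3 Proof of Lemma 4

In this proof, constants depend only on $\alpha,\alpha',\Delta$, and $\eta\le1$.

**Step 1: a covering bound.** There are at most $(\Delta+1)^\nu$ choices of the sets $T_a$. There are at most $2^{p+3\Delta g}$ choices of ranks $r_a$ with $\sum_ar_a\le\beta p$. Together these give at most $C^p$ choices. Fix one.

For a compressible matrix of this type with Frobenius norm at most $2\sqrt k$, write its block on $T_a$ as $F_aO_a^\top$, where $O_a\in\mathbb R^{k\times r_a}$ has orthonormal columns. Each $F_a$ has at most $2k$ rows. The entries of all the $F_a$, together with the rows outside $\bigcup_aT_a$, form a vector of norm at most $2\sqrt k$ in dimension at most $(\alpha'+2\beta)pk$. The matrices $O_a$ lie in operator-norm unit balls of total dimension at most $\beta pk$.

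Take a Euclidean $\eta\sqrt k$-net for the vector and operator-norm $\eta$-nets for the $O_a$. Volume comparison shows that all compressible matrices of norm at most $2\sqrt k$ are covered by
$$C^p(5/\eta)^{(\alpha'+3\beta)pk}$$
Frobenius balls of radius $3\eta\sqrt k$.

Let $\mathcal U$ be the set of matrices $U$ in the lemma. The same centers, with radius $4\eta\sqrt k$, cover $\mathcal U$. Choosing one element of $\mathcal U$ from each ball that meets it gives an $8\eta\sqrt k$-net of $\mathcal U$ whose elements have orthonormal columns.

**Step 2: a union bound.** With probability at least $1-e^{-p/2}$, we have $\|H\|\le3\sqrt{p/h}\le C$. On this event, if some $U\in\mathcal U$ has $\|HU\|_F\le\eta\sqrt k$, then some net point $U'$ has $\|HU'\|_F\le C_1\eta\sqrt k$.

For fixed $U'$, the variable $h\|HU'\|_F^2$ is chi-squared with $hk$ degrees of freedom. The last event therefore has probability at most $(\sqrt e\,C_1\eta)^{hk}$. Since $h\ge(\alpha'+4\beta)p$, for small $\eta$ the union over the net has probability at most
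$$C^p(5/\eta)^{(\alpha'+3\beta)pk}(\sqrt e\,C_1\eta)^{(\alpha'+4\beta)pk}\le(C_2\eta^\beta)^{pk}.$$
This is at most $0.01$ for a small enough constant $\eta$, and $e^{-p/2}\le0.01$ for large $\nu$. $\square$
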